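\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs,cite,hyperref}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\Cr}{C_{\mathrm r}}
\newcommand{\Cd}{C_{\mathrm d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Compound Arbitrarily Varying Channels with Noisy Feedback:\\ Capacity with and without Shared Randomness}
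\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the capacity of finite compound arbitrarily varying channels with noisy feedback and no cost constraints. The feedback link may depend on the unknown state and may be jammed. It may also carry symbols chosen by the receiver, provided that these do not affect the forward link. With unlimited shared randomness the capacity has a single-letter formula, valid even if the adversary sees all past symbols. Without shared randomness, under the average error criterion and against an adversary who does not observe the transmission, the same formula holds unless the channel satisfies an explicit linear condition, in which case the capacity is zero. This extends the symmetrizability criterion of Ericson, Csisz\'ar and Narayan to channels with feedback. Against such an adversary, a noisy view of the output replaces shared randomness on every channel if and only if the rows of the feedback matrix are linearly independent.
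\end{abstract}

\section{Introduction}

Feedback has two uses on a channel that is partly unknown and partly controlled by an adversary. It lets the encoder fit its input distribution to the channel, and it can replace the shared randomness on which codes against an adversary often rely. Both uses are well understood when the feedback is perfect. But an adversary who can reach the forward link can usually reach the feedback link too, and he then has some control over what the encoder learns.

Delgosha, Gohari and Akbarpour \cite{DGA} treated the first use as a repeated game with incomplete information, in which the encoder must guarantee a mutual information with high probability. In their channel model both terminals see the adversary's actions, have the same side information, and share unlimited randomness. We remove the first two assumptions. For an adversary who does not listen, we also remove the third.

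An example shows the first difficulty. The encoder sends each bit in one of two bands. Only band $s$ works, and a bit sent in the other band is replaced by a fair coin. Neither terminal knows $s$, but the receiver can talk back over a binary reverse link. In each use the adversary does one of two things: he flips the forward bit with probability $\theta<1/2$, or he erases the reverse symbol. Write $H_2$ for the binary entropy. If he always flips, the rate is at most $1-H_2(\theta)$. If he always erases, the encoder never learns $s$, and the rate is at most $1/2$. He may also switch between the two at any speed, and the receiver never knows which of its reports got through. We will see that switching gains him nothing.

The second difficulty is impersonation. When the terminals share no randomness, the adversary can run his own copy of the encoder on a false message. Without feedback, a finite system of linear equations decides whether this attack can be made to work. With feedback, the copy must be supplied with invented feedback, while the true encoder can react to its own feedback in arbitrarily complicated ways. It is then not clear that any single-letter criterion exists.

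\textbf{Our contribution:} We consider finite alphabets, no cost constraints, and any memoryless feedback link whose input at the receiver does not affect the forward channel. Theorem~\ref{thm:random} gives the capacity with unlimited shared randomness, against an adversary who sees the whole past. It is the smallest compound capacity of a set of channels among which the feedback cannot help the encoder to choose. Theorem~\ref{thm:det} gives the average error capacity without shared randomness, against the classical adversary who knows the code but does not observe the transmission. If it is not already zero by Theorem~\ref{thm:random}, then it is zero exactly when the impersonation can be carried out one symbol at a time. This can be checked by linear programming. We do not treat a listening adversary in the absence of shared randomness.

\textbf{Related work:} The closest capacity results are reviewed in Section~\ref{sec:review}. Perfect feedback has also been studied for compound channels with memory \cite{SP} and under the maximal error criterion \cite{ACtri}. Lomnitz and Feder \cite{LF} adapt the input distribution to an arbitrary sequence of channels, using shared randomness and a reliable feedback link. We know of no earlier capacity formula or positivity criterion for a general noisy or jammed link.

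Several ideas in our proofs come from elsewhere. Non-revealing play under imperfect monitoring is due to Aumann and Maschler \cite{AM}. Lemma~\ref{lem:signals} is a version of approachability with partial monitoring \cite{Kohlberg,Perchet}, which we prove by Blackwell's argument \cite{Blackwell}. The game with mutual information payoffs follows \cite{DGA}. In the second theorem we use lists of bounded size as in \cite{BNP,Hughes}, pairwise tests as in \cite{CN}, and Ahlswede's elimination technique \cite{Ahlswede}. Our criterion is also similar in spirit to the simulatability condition of Maurer and Wolf \cite{MW}. The main new steps are a strategy for a game in which the adversary can withhold reports, and a code in which the encoder announces its feedback as evidence of its identity.

\textbf{Organization:} Section~\ref{sec:def} defines the problem and Section~\ref{sec:review} recalls the known cases. Sections~\ref{sec:random} and~\ref{sec:det} prove the two theorems. Section~\ref{sec:app} applies them to three kinds of feedback.

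\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $X_{[n]}=(X_1,\dots,X_n)$. The set of distributions on $\mX$ is $\Delta(\mX)$, and $u$ is the uniform distribution on the alphabet at hand. Logarithms are to base two. For any array, $\|\cdot\|$ is the sum of the absolute values of its entries.

We use three facts about types \cite{CK}. Words of length $\ell$ over $\mX$ have at most $(\ell+1)^{|\mX|}$ types. A word drawn i.i.d.\ from $Q$ has type $P$ with probability at most $2^{-\ell D(P\|Q)}$. An i.i.d.\ word and a fixed word have joint type $P$ with probability at most $2^{-\ell I(P)}$, where $I(P)$ is the mutual information under $P$.

\section{Definition and Problem Statement}\label{sec:def}

All alphabets are finite. A state $s\in\mS$ stays fixed throughout the transmission. At time $i$ the encoder, the receiver and the adversary simultaneously choose $X_i\in\mX$, $B_i\in\mB$ and $A_i\in\mA$. The receiver then obtains $Y_i\in\mY$ and the encoder obtains $F_i\in\mF$, according to the memoryless law
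\[
 W_s(y,f\mid x,b,a).
\]
We assume that the marginal of $Y$ does not depend on $b$, and write it as $W_s(y|x,a)$. The feedback is \emph{passive} if $|\mB|=1$.

The message $M$ is uniform on a set of size at least $2^{nR}$. The encoder chooses $X_i$ from $(M,F_{[i-1]})$. The receiver chooses $B_i$ from its past, and decodes after $n$ uses. The adversary knows the code and the state. He is \emph{listening} if $A_i$ may depend on all earlier inputs and outputs of the channel. He is \emph{blind} if he chooses $A_{[n]}$ in advance, independently of the message and of the terminals' randomness.

\begin{definition}
The error probability of a code is the supremum of $\mathbb P(\hat M\ne M)$ over states and strategies of the adversary. A rate is achievable if this can be made to vanish as $n\to\infty$. We consider two suprema of achievable rates.
\begin{itemize}
\item $\Cr$: the terminals share unlimited randomness $K$, unknown to the adversary, and the adversary is listening.
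\item $\Cd$: there is no shared randomness, the encoder is deterministic, the receiver may randomize privately, and the adversary is blind.
\end{itemize}
\end{definition}

Side information about $s$ is modeled by including it in $F$ or in $Y$, so the terminals may know different things. That the encoder receives it only after the first use does not affect the rate. If the state has a prior of full support, as in \cite{DGA}, the error probability changes by at most a constant factor, whatever the adversary knows about the state.

A mixed action $q\in\Delta(\mA)$ in state $s$ produces the channel
\[
 W_{s,q}(y,f|x,b)=\sum_a q(a)W_s(y,f|x,b,a).
\]
Put $\mW_s=\{W_{s,q}:q\in\Delta(\mA)\}$ and $\mW=\bigcup_s\mW_s$. Each $\mW_s$ is compact and convex, but $\mW$ need not be convex. The marginals of $W\in\mW$ are $W^Y(y|x)$ and $W^F(f|x,b)$. We write $I(p,W)$ for the mutual information of $W^Y$ with input $p$. It is continuous, concave in $p$ and convex in $W$. A channel $\phi$ from $\mX$ to $\mF$ will also be regarded as a channel from $\mX\times\mB$ to $\mF$ that ignores $b$.

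\section{Review of results for perfect feedback and for no feedback}\label{sec:review}

The results in this section are for comparison and are not used in our proofs.

When there is no adversary, the capacity is $\max_p\min_sI(p,W_s)$ without feedback \cite{BBT59}, and $\min_s\max_pI(p,W_s)$ when $F=Y$ \cite{Wolfowitz}.

When there is one state and no feedback, $\Cr=\min_{W\in\mW}\max_pI(p,W)$ \cite{BBT60}. Ahlswede \cite{Ahlswede} proved that $\Cd$ is either $\Cr$ or zero. It is zero if and only if some channel $J$ from $\mX$ to $\mA$ satisfies
\begin{equation}\label{eq:classical}
 \sum_aJ(a|x')W_s(y|x,a)=\sum_aJ(a|x)W_s(y|x',a)\qquad\text{for all }x,x',y.
\end{equation}
Sufficiency is due to Ericson \cite{Ericson}, and necessity to Csisz\'ar and Narayan \cite{CN}. The equality $\Cd=\Cr$ is restored by perfect output feedback \cite{ACs}, and by any correlated source that the adversary can neither see nor influence \cite{AC}. Chaudhuri et al.\ \cite{CAVC} combine the compound and arbitrarily varying models without feedback. There the adversary can also make one state imitate another.

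Finally, in \cite[Theorem 3]{DGA} both terminals know a function $\mathscr T(s)$ and observe the adversary's past actions. The capacity with shared randomness can then be written as
\begin{equation}\label{eq:DGA}
 \min_t\ \min_{q(a)}\ \max_{p(x)}\ \min_{s:\mathscr T(s)=t}I(X;Y,A\mid S=s).
\end{equation}
The proof has both terminals run the same strategy in a repeated game. This requires them to see the same history, which they do not in our model.

\section{Capacity with Shared Randomness}\label{sec:random}

\begin{definition}
For a channel $\phi$ from $\mX$ to $\mF$, let
\[
 \mW(\phi)=\{W\in\mW: W^F(f|x,b)=\phi(f|x)\text{ for all }f,x,b\}.
\]
A nonempty set $\mV\subseteq\mW$ is non-revealing if it is a singleton or equals some $\mW(\phi)$.
\end{definition}

The members of $\mW(\phi)$ look alike to the encoder, and none of them lets the receiver say anything.

\begin{thm}\label{thm:random}
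For every channel as in Section~\ref{sec:def}, $\Cr=C^*$, where
\begin{equation}\label{eq:formula}
 C^*=\inf_{\mV\ \mathrm{non\text{-}revealing}}\ \max_{p\in\Delta(\mX)}\ \min_{W\in\mV}I(p,W).
\end{equation}
The capacity with shared randomness is also $C^*$ if the adversary is blind.
\end{thm}

\begin{example}\label{ex:bands}
In the two-band channel of the introduction, the singletons contribute $1-H_2(\theta)$ to \eqref{eq:formula}. The only nonempty $\mW(\phi)$ arises when the adversary always erases. It contains one channel for each state. The mutual information in state $s$ is at most the probability of using band $s$, with equality for uniform bits, so this set contributes $1/2$. Hence $\Cr=\min\{1-H_2(\theta),\,1/2\}$. Without the reverse link the formula gives $(1-H_2(\theta))/2$.
\end{example}

\subsection{Converse}\label{sec:conv1}

Fix a non-revealing $\mV$ and codes of rate $R$ with vanishing error. Absorb all private randomness of the terminals into $K$. For $W=W_{s,q}\in\mV$, let the state be $s$ and let the adversary play i.i.d.\ from $q$. This strategy is blind. Given $X_i$, the output $Y_i$ is independent of $(M,K,Y_{[i-1]})$. Fano's inequality therefore gives, uniformly in $W$,
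\[
 nR-o(n)\le I(M;Y_{[n]}|K)\le\sum_{i=1}^nI(X_i;Y_i)\le nI(\bar p,W),
\]
where $\bar p$ is the average of the laws of the $X_i$.

The distribution $\bar p$ is the same for all $W\in\mV$. This is trivial for a singleton. If $\mV=\mW(\phi)$, then $F_i$ has law $\phi(\cdot|X_i)$ given $(M,K,X_{[i]},F_{[i-1]})$, so the encoder and $\phi$ determine the law of $X_{[n]}$. Thus $R\le\max_p\min_{W\in\mV}I(p,W)$, and $R\le C^*$.

\subsection{Achievability}

\subsubsection{An auxiliary game}

The game $\Gamma(N,\epsilon)$ has $N$ rounds. The adversary secretly fixes $s$. In round $k$ the encoder picks $p_k\in\Delta(\mX)$. The adversary sees $p_k$ and picks $W_k\in\mW_s$. He then gives the encoder one of the following, as he prefers:
\begin{itemize}
\item a \emph{report}, consisting of channels $\sigma_1,\dots,\sigma_{k-1}$ from $\mX$ to $\mY$ with $\|W_j^Y-\sigma_j\|\le\epsilon$ for all $j<k$;
\item a \emph{silent signal}, which is a channel $\phi_k$ from $\mX$ to $\mF$ with $\|W_k^F-\phi_k\|\le\epsilon$.
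\end{itemize}
The second option exists only when $W_k^F$ hardly depends on $b$. The encoder earns $I(p_k,W_k)$, which it does not observe.

\begin{prop}\label{prop:game}
For every $\delta>0$ there are $N$, $\epsilon>0$, a finite set $\mP\subset\Delta(\mX)$, and a pure strategy of the encoder with values in $\mP$, under which every play of $\Gamma(N,\epsilon)$ satisfies
\[
 \frac1N\sum_{k=1}^NI(p_k,W_k)\ge C^*-3\delta.
\]
\end{prop}

We first deal with each kind of signal separately. Let $(O,\Sigma)$ be one of two pairs. In the first, $O(W)=W^Y$ and $\Sigma$ is the set of channels from $\mX$ to $\mY$. In the second, $O(W)=W^F$ and $\Sigma$ is the set of channels from $\mX$ to $\mF$. In both cases \eqref{eq:formula} implies that
\begin{equation}\label{eq:response}
 \text{for each $\sigma\in\Sigma$, some $p$ has $I(p,W)\ge C^*$ for all $W\in\mW$ with $O(W)=\sigma$.}
\end{equation}

\begin{lem}\label{lem:signals}
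For either pair and every $\delta>0$, there are $\epsilon>0$, $\kappa>0$, a finite set $\mP$, and a rule that selects $p_k\in\mP$ from $\sigma_1,\dots,\sigma_{k-1}\in\Sigma$, with the following property. For all $s$ and $t$, if $W_1,\dots,W_t\in\mW_s$ and $\|O(W_k)-\sigma_k\|\le\epsilon$ for every $k<t$, then
\[
 \sum_{k=1}^tI(p_k,W_k)\ge t(C^*-\delta)-\kappa.
\]
\end{lem}

\begin{proof}
For $\lambda>0$ define
\[
 g_s(p,\sigma)=\min_{W\in\mW_s}\big\{I(p,W)+\lambda\|O(W)-\sigma\|\big\}.
\]
This function is continuous and concave in $p$. It is convex in $\sigma$, because the expression in braces is jointly convex in $(W,\sigma)$ and $\mW_s$ is convex.

We claim that for some $\lambda$,
\begin{equation}\label{eq:penalty}
 \min_{\sigma\in\Sigma}\max_p\min_sg_s(p,\sigma)\ge C^*-\delta/4.
\end{equation}
Otherwise there are $\lambda_j\to\infty$ and points $\sigma^j\to\sigma$ at which the bound fails. Take the $p$ that \eqref{eq:response} provides for $\sigma$. There are $W^j\in\mW$ with
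\[
 I(p,W^j)+\lambda_j\|O(W^j)-\sigma^j\|<C^*-\delta/4.
\]
A limit point $W\in\mW$ of the $W^j$ has $O(W)=\sigma$ and $I(p,W)<C^*$, a contradiction.

Fix such a $\lambda$. By \eqref{eq:penalty} and the minimax theorem, $\max_p\min_\sigma\sum_s\mu_sg_s(p,\sigma)\ge C^*-\delta/4$ for every $\mu\in\Delta(\mS)$. By uniform continuity, a fine enough finite grid $\mP$ contains, for every $\mu$, a point $p(\mu)$ with
\begin{equation}\label{eq:blackwell}
 \sum_s\mu_sg_s(p(\mu),\sigma)\ge v:=C^*-\delta/2\qquad\text{for all }\sigma\in\Sigma.
\end{equation}
The rule keeps a deficit for each state:
\[
 Q_0(s)=0,\qquad Q_k(s)=\max\{0,\ Q_{k-1}(s)+v-g_s(p_k,\sigma_k)\}.
\]
It plays $p_k=p(\mu)$ with $\mu$ proportional to $Q_{k-1}$, taking $\mu$ uniform if $Q_{k-1}=0$. Let $G$ bound all the $|v-g_s|$. When we square the recursion and sum over $s$, the cross term is nonpositive by \eqref{eq:blackwell}. So $\sum_sQ_k(s)^2$ grows by at most $|\mS|G^2$ in each round, and for $t\ge1$,
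\[
 \sum_{k<t}\big(v-g_s(p_k,\sigma_k)\big)\le Q_{t-1}(s)\le G\sqrt{|\mS|t}.
\]
Take $\epsilon=\delta/(4\lambda)$. Then $I(p_k,W_k)\ge g_s(p_k,\sigma_k)-\delta/4$ for $k<t$, and $I(p_t,W_t)\ge0$. The total is at least $(t-1)(C^*-3\delta/4)-G\sqrt{|\mS|t}$. This is at least $t(C^*-\delta)-\kappa$ for a constant $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Call the two rules of Lemma~\ref{lem:signals} the $Y$-rule and the $F$-rule. We may take $\epsilon$, $\kappa$ and $\mP$ common to both. Fix an integer $T\ge\kappa/\delta$. The encoder plays in epochs, each with two parts.

The \emph{steady part} of epoch $e$ lasts $T$ rounds. The encoder ignores the signals and repeats one distribution, the $e$-th move of the $Y$-rule. Let $\bar W_e\in\mW_s$ be the average of the $W_k$ over these rounds.

In the \emph{waiting part}, the encoder runs the $F$-rule from scratch on the silent signals. The first round in which a report arrives ends the epoch. This report covers the whole steady part. Averaging its entries over that part gives a channel within $\epsilon$ of $\bar W_e^Y$, which is passed to the $Y$-rule as its $e$-th signal.

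Suppose that $E$ steady parts are completed in the $N$ rounds. The first $E-1$ of them have been reported. By convexity of $I(p,\cdot)$ and Lemma~\ref{lem:signals}, the completed steady parts earn at least $TE(C^*-\delta)-T\kappa$. There are at most $E$ waiting parts. In each of them all rounds but the last are silent, so one of length $t$ earns at least $t(C^*-\delta)-\kappa$. Fewer than $T$ rounds remain. As $E\kappa\le N\kappa/T\le N\delta$, the total is at least
\[
 N(C^*-\delta)-E\kappa-T(\kappa+C^*)\ \ge\ N(C^*-2\delta)-T(\kappa+C^*).
\]
Any $N\ge T(\kappa+C^*)/\delta$ will do.
\end{proof}

\subsubsection{From the auxiliary game to the channel}

Let $0<R<C^*$, and choose $\delta\in(0,1)$ with $R+\delta<(1-\delta)(C^*-3\delta)$. Take $N$, $\epsilon$, $\mP$ and the strategy from Proposition~\ref{prop:game}. Let $\mG$ be a finite $\epsilon/2$-net of the channels from $\mX$ to $\mY$. Each round takes $\ell$ channel uses, so $n=N\ell$, and only $\ell$ grows. Other block lengths are obtained by padding. There are $\lceil2^{nR}\rceil$ messages.

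\textbf{Codebook generation:} For each round $k$, the shared randomness supplies the following, all independently.
\begin{itemize}
\item Each position is a \emph{pilot} with probability $\delta$, and has a uniform pilot symbol in $\mX$.
\item For each message $m$ and each $p\in\mP$ there is a word $x(k,m,p)\in\mX^\ell$, drawn i.i.d.\ from $p$.
\item For each $r\in\mG^{k-1}$ there is a uniform word $b(k,r)\in\mB^\ell$.
\end{itemize}

\textbf{Encoding:} In round $k$ the encoder obtains $p_k$ from the strategy. It sends the pilot symbols at the pilots, and the symbols of $x(k,M,p_k)$ elsewhere. The receiver sends $b(k,r_k)$, where $r_k=(\sigma_1,\dots,\sigma_{k-1})$ lists its estimates so far. After the round it takes for $\sigma_k$ a point of $\mG$ nearest to the conditional type of $Y$ given $X$ on the pilots.

The encoder also looks at the pilots. It computes the conditional type $\phi_k$ of $F$ given $X$ and, for each $r$, the conditional type $\phi_k^r$ of $F$ given $X$ and $b(k,r)$. Undefined conditional types are taken to be uniform. If $\|\phi_k^r-\phi_k\|>\epsilon/2$ for some $r$, the encoder gives the first such $r$ to the strategy as a report. Otherwise it gives $\phi_k$ as a silent signal.

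\textbf{Decoding:} The receiver does not know the $p_k$, so it tries them all. Let $\ell_k$ be the number of non-pilot positions in round $k$, and let $\hat I_k(m,p)$ be the empirical mutual information between $x(k,m,p)$ and the output on these positions. The receiver outputs $m$ if it is the only message with
\begin{equation}\label{eq:test}
 \max_{p'_1,\dots,p'_N\in\mP}\ \sum_{k=1}^N\ell_k\hat I_k(m,p'_k)\ge n(R+\delta).
\end{equation}

\textbf{Analysis of error:} Fix the state $s$ and a listening adversary. Let $q_k$ be the type of his actions in round $k$, and put $W_k=W_{s,q_k}$. For a position $i$ in this round, let $\omega_i$ consist of the pilot indicator, the pilot symbol, and the symbols at $i$ of $x(k,M,p_k)$ and of all the $b(k,r)$. Condition on $A_i$ and on the past, including the earlier $\omega_j$. Then $\omega_i$ has a product law $P_k$, and $X_i$ and $B_i$ are functions $\mathsf x(\omega_i)$ and $\mathsf b(\omega_i)$. The law and the functions are fixed at the start of the round. Hence, for each $(\omega,a,y,f)$, the variables
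\[
 \mathbf 1[\omega_i=\omega,A_i=a,Y_i=y,F_i=f]-\mathbf 1[A_i=a]\,P_k(\omega)\,W_s(y,f|\mathsf x(\omega),\mathsf b(\omega),a)
\]
are martingale differences bounded by one. Their average over the round has second moment at most $1/\ell$. The number of choices of $(k,\omega,a,y,f)$ does not depend on $\ell$. So with probability $1-o(1)$, uniformly over adversaries, the following hold in every round up to $o(1)$.
\begin{itemize}
\item On the pilots, the conditional type of $Y$ given $X$ is $W_k^Y$.
\item The channel $\phi_k^{r_k}$ equals $W_k^F$. The channel $\phi_k$, and every $\phi_k^r$ with $r\ne r_k$, equal the average of $W_k^F$ over $b$.
\item The non-pilots form a fraction $1-\delta$ of the round, and on them $(X,Y)$ has joint type $p_k(x)W_k^Y(y|x)$.
\end{itemize}
On this event, for large $\ell$, each $\sigma_k$ is within $\epsilon$ of $W_k^Y$. The only report that the encoder can accept is $r_k$. If it accepts none, then $\|W_k^F-\phi_k\|\le\epsilon/2+o(1)\le\epsilon$. The transmission is therefore a legal play of $\Gamma(N,\epsilon)$. By Proposition~\ref{prop:game}, the left side of \eqref{eq:test} for the true message is at least $n(1-\delta)(C^*-3\delta)-o(n)$, so this message passes.

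The words of any other message are independent of the outputs and the pilots. By the facts on types, the probability that some other message passes is at most
\[
 2^{nR}\,|\mP|^N(\ell+1)^{N|\mX||\mY|}\,2^{-n(R+\delta)},
\]
which tends to zero. This proves Theorem~\ref{thm:random}. \qed

\section{Capacity without Shared Randomness}\label{sec:det}

\begin{definition}
The channel is feedback-symmetrizable if there are states $s,s'$, possibly equal, and channels $J,J'$ from $\mX$ to $\mA\times\mF$, such that
\begin{equation}\label{eq:sym}
 \sum_aJ(a,f'|x')\,W_s(y,f|x,b,a)=\sum_aJ'(a,f|x)\,W_{s'}(y,f'|x',b,a)
\end{equation}
for all $x,x',b,y,f,f'$.
\end{definition}

Here $J$ takes the input of a false encoder, and produces both an action of the adversary and feedback for that encoder. For each pair $(s,s')$, condition \eqref{eq:sym} is a linear feasibility problem. If $s=s'$, both $J$ and $J'$ can be replaced by their average. So with one state and no feedback, \eqref{eq:sym} reduces to \eqref{eq:classical}.

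\begin{thm}\label{thm:det}
For every channel as in Section~\ref{sec:def}, the capacity without shared randomness against a blind adversary is
\[
 \Cd=\begin{cases}0&\text{if the channel is feedback-symmetrizable},\\ C^*&\text{otherwise}.\end{cases}
\]
Private randomization at the encoder does not increase it. If the feedback is passive, it is achieved with no randomization at either terminal.
\end{thm}

Note that $C^*$ depends only on the marginal laws of $Y$ and $F$, whereas \eqref{eq:sym} involves their joint law.

\begin{example}\label{ex:dead}
Sum \eqref{eq:sym} over $y$ and $f'$. With $q(a)=\sum_{f'}J(a,f'|x')$, we get
\begin{equation}\label{eq:dead}
 W_{s,q}^F(f|x,b)=\sum_aJ'(a,f|x).
\end{equation}
Thus an impersonator must make the feedback independent of $b$. In the two-band channel this forces $J$, and likewise $J'$, always to choose erasure. Summing \eqref{eq:sym} over $f$ and $f'$ would then give $W_s(y|x,\mathrm{erase})=W_{s'}(y|x',\mathrm{erase})$ for all $x,x'$, which is false. So $\Cd=\min\{1-H_2(\theta),\,1/2\}$ as well.
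\end{example}

\subsection{Converse}

We allow the encoder private randomness. Section~\ref{sec:conv1} used a blind adversary, so $\Cd\le C^*$. Now assume \eqref{eq:sym}, and consider two experiments for messages $m\ne m'$.

In the first, the state is $s$ and the encoder sends $m$. The adversary runs a private copy of the encoder on $m'$. When the copy produces $x'_i$, he draws $(a_i,f'_i)$ from $J(\cdot|x'_i)$, plays $a_i$, and gives $f'_i$ to the copy. He can do all this in advance, so he is blind. In the second experiment, the state is $s'$, the encoder sends $m'$, and the adversary runs a copy on $m$ using $J'$.

Each experiment has one encoder holding $m$ and one holding $m'$. By \eqref{eq:sym}, given the past and the current inputs $(x_i,x'_i,b_i)$, the output and the feedback symbols of these two encoders have the same joint law in both experiments. By induction, the receiver's decision has the same law in both. The two error probabilities therefore add up to at least one. Average over independent uniform $m$ and $m'$, which differ with probability at least $1/2$ if there are two or more messages. One of the two attacks then causes an error with probability at least $1/4$. Hence $\Cd=0$.

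\subsection{Achievability}

Assume that $C^*>0$ and that the channel is not feedback-symmetrizable. The main step is the following.

\begin{prop}\label{prop:short}
There are codes with message set $\mX^L$, length $O(L)$, a deterministic encoder and no shared randomness, whose error probability against a blind adversary tends to zero as $L\to\infty$.
\end{prop}

The encoder will send its message uncoded, and then announce both the message and the feedback it saw. The adversary can add false announcements. The next lemma says that he can add only boundedly many, and that they come from a set determined by his own actions. In particular, this set cannot depend on the true announcement.

\subsubsection{Announcements}

\begin{lem}\label{lem:announce}
There are constants $c$ and $k$, depending only on the channel, with the following property. For every large finite set $\mI$, with $\ell=\lceil c\log|\mI|\rceil$, there are words $w(i)\in\mX^\ell$ for $i\in\mI$, lists $\mL(y)\subseteq\mI$ for $y\in\mY^\ell$, and sets $\mD(a)\subseteq\mI$ of size at most $2k$ for $a\in\mA^\ell$, such that when $w(i)$ is sent against $a$ in state $s$,
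\[
 \mathbb P\Big(i\in\mL(Y_{[\ell]})\subseteq\{i\}\cup\mD(a)\Big)\longrightarrow1\qquad\text{as }|\mI|\to\infty,
\]
uniformly in $s$, $a$ and $i\notin\mD(a)$.
\end{lem}

\begin{proof}
For $P\in\Delta(\mX\times\mY)$ put $d(P)=\|P-u\times P_Y\|$, so that $|d(P)-d(P')|\le2\|P-P'\|$. Since $C^*>0$, no $W\in\mW$ has an output law that is independent of $x$. By compactness there is $\gamma>0$ such that the law $u(x)W^Y(y|x)$ has $d\ge9\gamma$ for all $W\in\mW$. Choose an integer $k$ with
\[
 k\gamma^2/(2\ln2)>1+\log|\mA|.
\]

Choose the words so that, for any $2k$ distinct indices, their joint type has entropy at least $2k\log|\mX|-1$. Independent uniform words fail this with probability at most $|\mI|^{2k}(\ell+1)^{|\mX|^{2k}}2^{-\ell}$, which tends to zero if $c>2k$.

Fix $a$, and let $q$ be its type. Call a pair of distinct indices $\{i,i'\}$ \emph{bad} if the joint type of $(w(i),w(i'),a)$ is at distance more than $\gamma$ from $u\times u\times q$. Suppose that there are $k$ disjoint bad pairs. At a uniformly random position, let $Z_j\in\mX^2$ be the symbols of the $j$-th pair, and let $A$ be the symbol of $a$. Pinsker's inequality gives
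\begin{align*}
 \frac{k\gamma^2}{2\ln2}&\le\sum_{j=1}^kD(P_{Z_jA}\,\|\,u\times u\times q)=\sum_{j=1}^k\big(2\log|\mX|-H(Z_j|A)\big)\\
 &\le2k\log|\mX|-H(Z_{[k]})+H(A)\le1+\log|\mA|,
\end{align*}
a contradiction. Let $\mD(a)$ be the union of a maximal family of disjoint bad pairs. It has fewer than $2k$ elements, and every bad pair meets it.

Let $\mL(y)$ consist of those $i'$ for which the joint type of $(w(i'),y)$ has $d>4\gamma$. Suppose that $w(i)$ is sent, where $i\notin\mD(a)$. Take any $i'\notin\mD(a)\cup\{i\}$; there is one when $\mI$ is large. The pair $\{i,i'\}$ is not bad, so the expected joint type of $(w(i),w(i'),Y_{[\ell]})$ is within $\gamma$ of $u(x)u(x')W^Y_{s,q}(y|x)$. Hence the expected joint type of $(w(i),Y_{[\ell]})$ has $d\ge7\gamma$, and that of $(w(i'),Y_{[\ell]})$ has $d\le2\gamma$.

The outputs are independent. By Hoeffding's inequality, the joint types of all the words with $Y_{[\ell]}$ are within $\gamma$ of their expectations, except with probability at most
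\[
 2|\mI||\mX||\mY|\exp\big(-2\ell\gamma^2/(|\mX||\mY|)^2\big).
\]
This tends to zero if $c$ is large enough. Outside the exceptional event, $i$ has $d\ge5\gamma$ and every $i'\notin\mD(a)\cup\{i\}$ has $d\le4\gamma$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:short}}

Let $\mQ$ be the set of all distributions of the form
\begin{equation}\label{eq:Q}
 P(x,f,x',f',b,y)=u(x)\,u(b)\sum_aQ(a,x',f')\,W_s(y,f|x,b,a),
\end{equation}
with $s\in\mS$ and $Q\in\Delta(\mA\times\mX\times\mF)$. These are the laws in which $(x,f)$ is genuine and $(x',f')$ is invented by the adversary. Let $\mQ^{\mathsf T}$ be obtained from $\mQ$ by exchanging $(x,f)$ and $(x',f')$.

The sets $\mQ$ and $\mQ^{\mathsf T}$ are disjoint. Indeed, suppose that \eqref{eq:Q} also equals
\[
 u(x')\,u(b)\sum_aQ'(a,x,f)\,W_{s'}(y,f'|x',b,a).
\]
The marginal of $x'$ is then uniform, so $Q(a,x',f')=u(x')J(a,f'|x')$ for a channel $J$. In the same way $Q'(a,x,f)=u(x)J'(a,f|x)$. Dividing by $u(x)u(x')u(b)$ gives \eqref{eq:sym}, which we have excluded. Both sets are compact, so their distance exceeds $2\eta$ for some $\eta>0$.

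\textbf{Encoding:} Apply Lemma~\ref{lem:announce} to $\mI=\mX^L\times\mF^L$, so that $\ell=O(L)$. In the first $L$ uses, the encoder sends its message $X_{[L]}$, and the receiver sends independent uniform symbols $B_{[L]}$. In the next $\ell$ uses, the encoder sends $w(i^*)$, where $i^*=(X_{[L]},F_{[L]})$, and the receiver sends a fixed symbol.

\textbf{Decoding:} The receiver forms the list $\mL$ from the last $\ell$ outputs. For $i,i'\in\mI$, let $P_{i,i'}$ be the joint type of $(i,i',B_{[L]},Y_{[L]})$. The receiver \emph{accepts} $i\in\mL$ if $P_{i,i'}$ is within $\eta$ of $\mQ$ for every other $i'\in\mL$. If exactly one index is accepted, the receiver outputs its $\mX^L$ component.

\textbf{Analysis of error:} Since the adversary is blind, it suffices to fix the state and his whole sequence. Let $a$ be its first $L$ symbols. The remaining symbols determine a set $\mD$ of at most $2k$ indices. The following three events have probability tending to one, uniformly in these choices.

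First, $i^*\notin\mD$. The message is uniform, so this fails with probability at most $2k|\mX|^{-L}$, and $|\mX|\ge2$ because $C^*>0$.

Second, $i^*\in\mL\subseteq\{i^*\}\cup\mD$. This follows from the first event and Lemma~\ref{lem:announce}, applied conditionally on $i^*$.

Third, $P_{i^*,i'}$ is within $\eta$ of $\mQ$ for every $i'\in\mD$. To see this, fix $i'\in\mD$. The tuples $(X_t,B_t,Y_t,F_t)$ for $t\in[L]$ are independent, and $(X_t,B_t)$ is uniform. So the expectation of $P_{i^*,i'}$ has the form \eqref{eq:Q}, with $Q$ the joint type of $(a,i')$. Each entry has variance at most $1/L$. Chebyshev's inequality and a union bound over at most $2k$ indices give the claim.

When all three events occur, $i^*$ is accepted. For any other $i'\in\mL$, the type $P_{i',i^*}$ is within $\eta$ of $\mQ^{\mathsf T}$. It is then farther than $\eta$ from $\mQ$, so $i'$ is not accepted. \qed

\subsubsection{Eliminating the shared randomness}

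This last step is Ahlswede's \cite{Ahlswede}. Let $R<C^*$, and take the codes of Section~\ref{sec:random}, with length $n$ and error $\epsilon_n\to0$. Given $K$, both terminals are deterministic. Let $e(K,s,a)$ be the average error for this value of $K$, in state $s$, against $a\in\mA^n$. Its mean is at most $\epsilon_n$.

Let $L$ be the least integer with $|\mX|^L\ge n^2$, and draw independent copies $K_j$ of $K$ for $j\in\mX^L$. By Hoeffding's inequality,
\begin{equation}\label{eq:elim}
 |\mX|^{-L}\sum_je(K_j,s,a)\le\epsilon_n+n^{-1/4}\qquad\text{for all }s\text{ and }a,
\end{equation}
except with probability at most $|\mS||\mA|^n\exp(-2n^{3/2})$. For large $n$ we can fix values $K_j$ satisfying \eqref{eq:elim}.

The new message is a pair $(j,m)$. The encoder sends $j$ by Proposition~\ref{prop:short}, in $O(\log n)$ uses. The terminals then run the long code on $m$, the encoder with $K_j$ and the receiver with $K_{\hat j}$. The error is at most $\mathbb P(\hat j\ne j)+\epsilon_n+n^{-1/4}$, which tends to zero. Hence $\Cd\ge C^*$. The only randomization is the receiver's choice of $B_{[L]}$, which is absent for passive feedback. This proves Theorem~\ref{thm:det}. \qed

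\section{Applications}\label{sec:app}

Put $C_0=\min_{W\in\mW}\max_pI(p,W)$. By \eqref{eq:formula}, no feedback gives more than $C_0$. With one state, the minimax theorem shows that $C^*=C_0$ for every feedback link.

\subsection{A noisy view of the output}

\begin{cor}\label{cor:output}
Let the feedback be passive, with $W_s(y,f|x,a)=W_s(y|x,a)V(f|y)$ for a fixed channel $V$. If the rows $V(\cdot|y)$ are linearly independent, then $\Cd=\Cr=C_0$ for every forward channel. If they are dependent, there is a forward channel with one state for which $\Cd=0<\Cr$.
\end{cor}

\begin{proof}
Suppose that the rows are independent. Then $W^F$ determines $W^Y$, so $C^*=C_0$. Assume \eqref{eq:sym}, and let $P(y|x,x')$ be the common marginal of its two sides. Summing \eqref{eq:sym} over $y$ and $f$ gives
\[
 \sum_aJ(a,f'|x')=\sum_yP(y|x,x')V(f'|y).
\]
So $P(y|x,x')$ does not depend on $x$. But for fixed $x'$ it is the forward channel of a member of $\mW_s$. Thus \eqref{eq:sym} forces $C_0=0$, and $\Cd=C_0$ in all cases.

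Now suppose that $\sum_yz(y)V(f|y)=0$ for all $f$, where $\|z\|=1$. Summing over $f$ shows that $\sum_yz(y)=0$. Let $\mX=\{-1,1\}$ and
\[
 P(y|x,x')=|z(y)|+\tfrac12(x+x')z(y),\qquad \nu(f)=\sum_y|z(y)|V(f|y).
\]
Each $P(\cdot|x,x')$ is a distribution, and $V$ maps it to $\nu$. Let the adversary's actions be the pairs $(x',f')$ with $\nu(f')>0$, and define
\[
 W_s\big(y\mid x,(x',f')\big)=P(y|x,x')V(f'|y)/\nu(f').
\]
Let $J=J'$ respond to $x'$ by drawing $f'$ from $\nu$ and choosing the action $(x',f')$. Both sides of \eqref{eq:sym} then equal $P(y|x,x')V(f|y)V(f'|y)$, so $\Cd=0$. On the other hand, for every $q$,
\[
 \sum_y\big|W^Y_{s,q}(y|1)-W^Y_{s,q}(y|-1)\big|=\sum_{x',f'}q(x',f')\sum_y\frac{|z(y)|V(f'|y)}{\nu(f')}=1.
\]
Hence $\Cr=C_0>0$.
\end{proof}

For instance, against a blind adversary, feedback that is erased $99\%$ of the time gives the same capacity as perfect feedback together with unlimited shared randomness. Yet it is not enough that $V$ has positive capacity. This contrasts with an external source, where any correlation suffices \cite{AC}.

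\subsection{A view of the adversary's actions}

\begin{cor}\label{cor:actions}
Let the feedback be passive with $F=(A,\mathscr T(s))$. Then
\[
 \Cd=\Cr=\min_t\ \min_q\ \max_p\ \min_{s:\mathscr T(s)=t}I(p,W_{s,q}).
\]
\end{cor}

\begin{proof}
The nonempty sets $\mW(\phi)$ are the sets $\{W_{s,q}:\mathscr T(s)=t\}$, and every singleton lies in one of them. This gives the formula for $C^*$. Assume \eqref{eq:sym}. For $f=(\alpha,t)$ and $f'=(\alpha',t')$, it reads
\[
 J(\alpha,f'|x')\,\mathbf 1[t=\mathscr T(s)]\;W_s(y|x,\alpha)=J'(\alpha',f|x)\,\mathbf 1[t'=\mathscr T(s')]\;W_{s'}(y|x',\alpha').
\]
Summing over $y$ shows that the two coefficients are equal, so they depend on neither $x$ nor $x'$. They are positive for some $(f,f')$. For that pair, $W_s(y|x,\alpha)$ does not depend on $x$, and so $C^*=0$. Thus $\Cd=C^*$ in all cases.
\end{proof}

Taking $(Y,A,\mathscr T(s))$ as the output recovers \eqref{eq:DGA}. The corollary also covers a receiver that does not see the adversary's actions, or whose side information differs from the encoder's.

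\subsection{A reverse link that cannot be shut down}

\begin{cor}\label{cor:active}
If $W^F(f|x,b)$ depends on $b$ for every $W\in\mW$, then $\Cd=\Cr=C_0$.
\end{cor}

\begin{proof}
Every $\mW(\phi)$ is empty, so $C^*=C_0$. By \eqref{eq:dead}, the channel is not feedback-symmetrizable.
\end{proof}

The reverse link here may be arbitrarily weak. It may even be symmetrizable, and so unable to carry a message on its own.

\end{document}
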